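# Rate and power allocation under pairwise decoding with source splitting is uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless collection of correlated sources by a terminal that works with two sources at a time. When each source is decoded in one piece, the best rate and power allocations are known to be computable in polynomial time. We allow each sensor to split a block of its data into any number of pieces, each decoded with the help of at most one other sensor. We prove that no algorithm can then approximate the minimum sum rate over noiseless channels, or the minimum sum power over orthogonal Gaussian channels, within an additive error of $n^{0.99}/3$ for $n$ sensors. The input is a rational distribution on finite alphabets, and the number of sensors and the alphabet sizes are part of the input. It follows that the optimum has no computable single-letter formula, and that the block length needed to approach it has no computable bound. The proof is a reduction from MIP\*=RE.

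## I. Introduction

A terminal that collects correlated readings needs only their joint entropy, even when the sensors compress separately [2]. In general this limit requires a decoder that uses all the sources together, while the best understood codes handle two. Roumy and Gesbert [3] therefore asked how rate and power should be allocated when sources are decoded in pairs, and solved the problem by matching. Li and Ramamoorthy [1] let a decoded source serve as side information for further sources. Their optimal allocations are a minimum weight arborescence for noiseless channels and a minimum weight matching forest for noisy ones.

Both formulations decode a source in one piece. Source splitting [4], [5] is set aside in [1] because its usual form conditions on many sources. However, a source can also be split without violating the pairwise constraint, and this helps even in the Gaussian model of [1].

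Consider three unit-variance Gaussian sources in which every pair has squared correlation $s$. Let
$$C(s)=-\tfrac12\log(1-s).$$
Compared with separate decoding, an arborescence saves $4C(s)$ on two samples. Now regard two samples of a source as a vector in the plane, and decode in the following order.

- a) The component of $X_2$ at angle $0^\circ$ is decoded alone.
- b) The component of $X_3$ at $30^\circ$ and that of $X_1$ at $-30^\circ$ are each decoded with the help of a). Each saves $C(3s/4)$.
- c) The rest of $X_1$ is decoded with the help of the known part of $X_3$. This saves $C(s)-C(s/4)$.
- d) The rest of $X_2$ and the rest of $X_3$ are each decoded with the help of $X_1$. Each saves $C(s)$.

The total exceeds $4C(s)$ exactly when $(1-3s/4)^2<(1-s)(1-s/4)$, that is, when $0<s<4/5$. Thus the arborescence is not the limit of what two-source decoders can do.

In this paper we show that this limit cannot be computed. We consider $n$ finite-alphabet sources with a rational joint distribution, arbitrary block lengths and arbitrarily many pieces.

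- i) *Noiseless channels.* It is undecidable whether the minimum sum rate is at most a given $\beta$ or at least $\beta+n^{0.99}$ (Theorem 2).
- ii) *Orthogonal noisy channels.* The same holds for the minimum sum power, even when all channel gains equal one (Theorem 3).

The number of sources and the alphabets vary with the instance. Without the pairwise constraint the minimum sum rate is the joint entropy, and without splitting it is given by [1]. The uncomputable problem lies between these two easy ones.

The gain in the example comes from projections that do not commute. We construct sources for which a nearly optimal scheme must approximately solve a prescribed system of equations in projection matrices, whose dimension is the block length. By MIP\*=RE [6], the solvability of such systems is undecidable. The main work is the converse, since a scheme may use nonlinear pieces and interleave them in any order.

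Section II gives the model and reviews related work. Sections III and IV treat the noiseless and noisy cases, and Section V concludes. Three lemmas are proved in the Appendix.

## II. Problem formulation and overview of related work

Let $X_1,\dots,X_n$ be discrete memoryless sources with joint distribution $p$. Logarithms are natural. A bold letter denotes a block of $N$ samples, and $k\in[N]$ indexes the samples.

**Definition 1** (*Pairwise scheme*). A pairwise scheme consists of a block length $N$ and steps $t=1,\dots,T$. Step $t$ has an *owner* $i_t$, a *helper* $j_t$ and a *piece* $U_t$, which is a function of $\mathbf X_{i_t}$. The choice $j_t=i_t$ means that there is no helper. The *register* of source $i$ is $F_i(t)=(U_{t'}:t'\le t,\ i_{t'}=i)$, and $F_i(T)$ must determine $\mathbf X_i$. The rate of source $i$ is
$$R_i=\frac1N\sum_{t:\,i_t=i}H\big(U_t\mid F_i(t-1),F_{j_t}(t-1)\big).$$

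Over many blocks, each step is implemented by one Slepian–Wolf code at a corner point, whose decoder sees data from only two sensors. Time sharing is included, so the closure of these rates contains all the allocations of [1] and [3].

The *saving* of step $t$ is $N^{-1}I(U_t;F_{j_t}(t-1)\mid F_{i_t}(t-1))$. The savings of source $i$ add up to $g_i=H(X_i)-R_i$. As in [1], there are two objectives:
$$R^*(p)=\inf\sum_iR_i,\qquad P^*(p)=\inf\sum_i\frac{e^{R_i}-1}{\gamma_i}.$$
The infima are over pairwise schemes, and the $\gamma_i$ are channel gains.

We also use a variant with one additional *free source* $S$. It owns no steps, and its register equals $\mathbf S$ from the start. A step that uses $S$ as its helper has no other helper. We write $R^\circ$ for the minimum sum rate in this variant.

**Lemma 1.**

a) If $p\ge\lambda p'$ pointwise, then $R^*(p)\ge\lambda R^*(p')$. The same holds for $R^\circ$.

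b) Let $p$ have a free source $S$. Let $p_J$ consist of $S$, now an ordinary source, and $J$ copies of the other sources, conditionally independent given $S$. Then
$$JR^\circ(p)\le R^*(p_J)\le H(S)+JR^\circ(p).$$

*Proof.* a) Write $p=\lambda p'+(1-\lambda)p''$. Condition on which samples come from $p''$ and on their values. This does not increase the conditional entropies, and it leaves a scheme for $p'$ whose block length has mean $\lambda N$.

b) For the upper bound, send $S$ first. For the lower bound, keep the steps of one copy and replace every helper outside that copy by $S$. By conditional independence, no rate increases. ∎

We shall use the following *degradation bound*. Suppose that $X_i$ is a function of a variable $\xi$, and that the channel from $\xi$ to the helper's source is a degraded version of a channel $\xi\to\Omega$. Then
$$I(U_t;F_{j_t}(t-1)\mid F_i(t-1))\le I(U_t;\mathbf\Omega\mid F_i(t-1)).\tag{1}$$
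Summed over all steps of source $i$, the right side equals $NI(X_i;\Omega)$.

A *filtration* is a sequence $B(0),\dots,B(T)$ of random variables, each of which determines the preceding one. Call it *finite* if it is finite-valued and $B(0)$ is constant. For a finite filtration $A$, the directed information is
$$I(B\to A)=\sum_tI(A(t);B(t)\mid A(t-1)).$$
It does not decrease when $B$ is enlarged. Identity (2) below is the conservation law of [16].

**Lemma 2.** For any filtration $B$ and finite filtrations $A$ and $B'$,
$$I(B\to A)+\sum_tI(B(t);A(t-1)\mid B(t-1))=I(A(T);B(T)),\tag{2}$$
$$I((B,B')\to A)\le I(B\to A)+\sum_tH(B'(t)\mid B'(t-1),B(t)).\tag{3}$$

*Proof.* The terms of (2) with index $t$ add up to $I(A(t);B(t))-I(A(t-1);B(t-1))$.

For (3), put $\psi_t=H(B'(t)\mid A(t),B(t))$, so that $\psi_0=0$. The two directed informations differ by
$$\sum_t\big[H(B'(t)\mid A(t-1),B(t))-\psi_t\big].$$
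The first entropy in the bracket is at most $\psi_{t-1}+H(B'(t)\mid B'(t-1),B(t))$, and the $\psi_t$ telescope. ∎

We now turn to earlier negative results. C. T. Li [7] proved that the solvability of network coding is undecidable. Uncomputability has been shown for the capacity of channels with memory [8] and, in recent preprints, for a Gaussian relay network [9] and for quantum capacity [10]. MIP\*=RE is applied to quantum channels in [11]. Our problem has one terminal, direct links and classical memoryless sources, all of which are recovered. Its difficulty comes from the decoding constraint alone.

Several of our tools are borrowed. Projection equations on hypergraphs are studied in [13], and Lemma 3 is a simple relative of the reductions from games to graphs in [12]. Changing a joint law while keeping the relevant marginals is Sato's device [14]. One of the laws we choose has the form of the Gaussian CEO problem [15]. Lemma 5 uses the collision argument behind the leftover hash lemma [18].

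## III. Noiseless case

### A. Covers by projections

For real $N\times N$ matrices let $\tau(a)=\operatorname{tr}(a)/N$ and $\|a\|^2=\tau(aa^{\mathsf T})$.

**Definition 2.** An *$\omega$-cover* of a hypergraph $(\mathcal V,\mathcal E)$ is a family of real orthogonal projections $(\Pi_x)_{x\in\mathcal V}$, of any common dimension, such that
$$\Big\|\sum_{x\in e}\Pi_x-I\Big\|\le\omega\qquad\text{for all }e\in\mathcal E.$$

**Lemma 3.** From a Turing machine one can compute a rational $\omega>0$ and a hypergraph in which every vertex lies in an edge of size two, with the following property. If the machine halts, there is a $0$-cover. Otherwise there is no $\omega$-cover.

*Proof.* See Appendix A.

Fix such a hypergraph. Let $\nu=|\mathcal V|$, and let $d_x$ be the degree of $x$. Constants in $O(\cdot)$ depend only on the hypergraph and can be computed from it. In particular, they do not depend on $N$, on $T$, or on the parameters chosen below.

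### B. Construction of the sources

Let $\kappa>0$ be a small rational number, below a computable threshold depending on the hypergraph. Put
$$\eta=2\nu\kappa^2,\qquad\eta_x=(1+d_x)\eta,\qquad\varepsilon=\kappa^6,\qquad\delta=\varepsilon^2.$$

Let $[z]_w$ be the point of $w^{-1}\mathbb Z\cap[-w,w]$ nearest to $z$. Take a large integer $v$ and write $\hat z=[z]_{v^3}$. Choose a prime $q$ between $(2v^6+1)^\nu$ and twice that number. We identify quantized values, and $\nu$-tuples of them, with elements of $\mathbb F_q$ by fixed injections. Set
$$r=\lceil4\delta^{-1}\log^2(4q/\delta)\rceil,\qquad b=|\mathcal E|\,\lceil2\delta^{-1}\log q\rceil,\qquad L=rb.$$
Divide $[L]$ into $r$ groups of size $b$. Assign an edge $e(l)$ to each $l\in[L]$, using all edges equally often.

One sample of the sources is generated as follows.

1. Let $Y_x,V_x,G_x$ for $x\in\mathcal V$, and $G'_l$ for $l\in[L]$, be independent standard Gaussians. Define
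$$Q_x=\frac{Y_x+\sqrt{d_x}\,V_x}{\sqrt{1+d_x}},\qquad X_x=\sqrt{\eta_x}\,Q_x+\sqrt{1-\eta_x}\,G_x,$$
$$O_l=\sqrt\varepsilon\sum_{x\in e(l)}\frac{G_x}{\sqrt{1-\eta_x}}+\alpha_lG'_l,$$
where $\alpha_l>0$ makes the variance of $O_l$ equal to one.
2. Split each $\hat O_l$ into two *shares*. The first is independent and uniform on $\mathbb F_q$, and the two add up to $\hat O_l$. Call the pair $K_l$.
3. In each group $j$, choose a uniformly random ordered pair of distinct members, and one share of each at random. The first chosen share is the *key* $W_j$, and the second is the *decoy*. Also choose $c_j$ uniformly in $\mathbb F_q\setminus\{0\}$. Put
$$D=\hat Q-\sum_jc_jW_j,\qquad\text{where }\hat Q=(\hat Q_x)_x.$$
4. The ordinary sources are the *vertex sources* $\hat X_x$, the *test sources* $K_l$, and
$$Z=(\hat Q,\ \text{positions and values of the keys}).$$
The free source is
$$S=\big((\hat Y_x)_x,\ \text{positions of keys and decoys},\ \text{values of decoys},\ (c_j)_j,\ D\big).$$

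The construction contains a cycle. A vertex source is cheapest after $Z$ has been decoded. The source $Z$ costs nothing after the test sources have been decoded. A test source is cheapest after the vertex sources of its edge have, between them, revealed every direction of $\mathbb R^N$. A cover is the most economical way to break this cycle.

The variable $X_x$ has squared correlation $\eta$ with $Y_x$, $\eta_x$ with $Q_x$, and $\varepsilon$ with $O_l$ when $x\in e(l)$. Distinct $O_l$ have correlation at most $2\nu\varepsilon\le\sqrt\varepsilon$. The $O_l$ are independent of $(Y,V)$.

Let $p^0$ be the law obtained when the $O_l$ are replaced by independent standard Gaussians, independent of $(Y,V,G)$. The pair $(Z,S)$ involves at most one share of each $K_l$, and a single share is uniform and independent of all the Gaussians. This gives two facts.

- **(F1)** The law of $(X,Y,V,Z,S)$ is the same under $p^0$ as under the true law. So is the law of $(K_l,Y,Z,S)$, for each $l$.
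- **(F2)** Consider the channel that reveals a random share of $K_l$ and its index with probability $1/b$, and nothing otherwise. Its mutual information is $(\log q)/b$. The channels $K_l\to Z$ and $K_l\to S$ are both degraded versions of it. For $S$, note that a key from another group masks $D$.

Define the baseline
$$R_0=\sum_x\big[H(\hat X_x)-C(\eta_x)\big]+\sum_l\Big[H(K_l)-C(\varepsilon)-\frac{\log q}{b}\Big].$$

### C. From a cover to a scheme

**Lemma 4.** If there is a $0$-cover, then
$$R^\circ\le R_0+\tfrac12\eta|\mathcal E|+c_0\eta^2+O(L\theta),$$
where $\theta=(\log v)/v$ and $c_0$ is computable from the hypergraph.

*Proof.* Let $N$ be the dimension of the cover. Let the rows of $E_x$ form an orthonormal basis of the range of $\Pi_x$, and put $\phi_x(\boldsymbol\xi)=[E_x\boldsymbol\xi]_v$. We need two estimates on quantization.

First, for a standard Gaussian pair with squared correlation $s\le1/2$,
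$$I([\xi]_w;[\zeta]_w)\ge C(s)-O(w^{-2}).\tag{4}$$
Indeed, the loss is at most $I(\xi;\zeta\mid[\xi]_w)+I(\xi;\zeta\mid[\zeta]_w)$. By the Gaussian capacity formula, each term is at most $\mathbb E(\xi-[\xi]_w)^2=O(w^{-2})$.

Second, for a standard Gaussian vector $\boldsymbol\xi$,
$$H(\phi_x(\boldsymbol\xi)\mid\phi_x(\hat{\boldsymbol\xi}))+H(\phi_x(\hat{\boldsymbol\xi})\mid\phi_x(\boldsymbol\xi))=O(N\theta).\tag{5}$$
A coordinate of the two vectors can differ only if that coordinate of $E_x\boldsymbol\xi$ is within $v^{-2}$ of a cell boundary, or that coordinate of $E_x(\boldsymbol\xi-\hat{\boldsymbol\xi})$ exceeds $v^{-2}$ in absolute value. The expected numbers of such coordinates are $O(N/v)$ and $O(N/v^2)$. Fano's inequality, applied to each coordinate, and concavity give (5).

By (5), we may remove the hats inside $\phi_x$ at a cost of $O(\theta)$ in each saving. The scheme has four stages.

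1. Each vertex source sends $\phi_x(\hat{\mathbf X}_x)$ with helper $S$. Since $\mathbf S$ determines $\phi_x(\hat{\mathbf Y}_x)$, this saves at least $\tau(\Pi_x)C(\eta)-O(\theta)$.
2. For each $x\in e(l)$ in turn, $K_l$ sends $\phi_x(\hat{\mathbf O}_l)$ with helper $\hat X_x$. The ranges of the $\Pi_x$, $x\in e(l)$, form an orthogonal decomposition of $\mathbb R^N$. Hence $(E_x\mathbf O_l,E_x\mathbf X_x)$ is independent of the other $E_y\mathbf O_l$, and these steps save at least $C(\varepsilon)-O(\theta)$. Then $K_l$ sends $\hat{\mathbf O}_l$ without a helper, and finally $\mathbf K_l$ with helper $S$. The decoys save $(\log q)/b$ in this last step.
3. The source $Z$ obtains the key positions from $S$, the key values from the $K_l$ one at a time, and then $\hat{\mathbf Q}$ from $S$. Its rate is zero.
4. Each vertex source sends its whole block with helper $Z$. The saving is at least
$$I(\hat X_x;\hat Q_x)-N^{-1}I(\phi_x(\hat{\mathbf X}_x);\hat{\mathbf Q}_x)\ge(1-\tau(\Pi_x))C(\eta_x)-O(\theta).$$

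The sum rate is therefore at most
$$R_0+\sum_x\tau(\Pi_x)\big[C(\eta_x)-C(\eta)\big]+O(L\theta).$$
Finally, $C(\eta_x)-C(\eta)=d_x\eta/2+O(\eta^2)$ and $\sum_xd_x\tau(\Pi_x)=|\mathcal E|$. ∎

### D. From a scheme to a cover

Fix an arbitrary scheme, with registers $F_x$, $F_l$ and $F_Z$. It need not run in four stages, and it may go around the cycle many times. We first assign a time to each sample. By that time the test sources are essentially decoded at that sample. Before it, their registers and $S$ say essentially nothing about $V$ at that sample. Let
$$B(t)=\big(\mathbf S,\mathbf Y,(F_l(t))_{l\in[L]}\big).$$

**Lemma 5.** After relabelling the samples, there are deterministic times $1\le t_1\le\dots\le t_N\le T$ with the following properties.

a) The numbers $\sigma_l=N^{-1}\sum_kH(K_{l,k}\mid F_l(t_k),K_{l,<k})$ have average at most $2\delta$ over $l\in[L]$.

b) Under $p^0$, we have $I(V_k;B(t_k-1),V_{<k})\le\delta$ for every $k$, where $V_k=(V_{x,k})_x$.

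*Proof.* See Appendix B.

For random vectors write $\langle\boldsymbol\xi,\boldsymbol\zeta\rangle=N^{-1}\mathbb E\,\boldsymbol\xi^{\mathsf T}\boldsymbol\zeta$ and $\|\boldsymbol\xi\|^2=\langle\boldsymbol\xi,\boldsymbol\xi\rangle$. Let $O'_x$ be $\sqrt\varepsilon X_x$ plus fresh Gaussian noise of variance $1-\varepsilon$. Define two estimates of $\mathbf X_x$ by
$$m_{x,k}=\mathbb E[X_{x,k}\mid F_x(t_k-1),\mathbf O'_x],\qquad\mu_{x,k}=\mathbb E[X_{x,k}\mid F_x(t_k-1),\mathbf Y_x].$$
Note that $\|\boldsymbol\mu_x\|^2\ge\eta$. The next lemma charges the scheme for what the vertex sources reveal early.

**Lemma 6.**
$$R_Z+\sum_x\big[C(\eta_x)-g_x\big]\ge\frac\eta2\sum_xd_x\big(\|\boldsymbol\mu_x\|^2-\eta\big)-\delta.$$

*Proof.* Consider a step owned by $\hat X_x$. For every helper other than $Z$, the channel from $X_x$ is a degraded version of $X_x\to Y_x$. So $N$ times the saving is always at most $I(U_t;F_Z(t),\mathbf Y\mid F_x(t-1))$. By (F1), we may evaluate this under $p^0$. Put $A(t)=(F_x(t))_x$. Since the $X_x$ are independent,
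$$N\sum_xg_x\le I((B,F_Z)\to A).$$

Next consider a step owned by $Z$. The channel $Q_x\to X_x$ is a degraded version of $Q_x\to Y_x$, because $\eta_x\le1/(1+d_x)$. By (1) and (F1), the conditional entropy paid in this step is at least $H(U_t\mid F_Z(t-1),B(t))$ under $p^0$, whatever the helper. Thus (3) gives
$$N\sum_xg_x\le I(B\to A)+NR_Z.$$

Enlarge $B(t)$ by all $V_k$ with $t_k\le t$, and apply (2) to the enlarged filtration. Under $p^0$, its right side is at most $I(\mathbf X;\mathbf Y,\mathbf V)=N\sum_xC(\eta_x)$. The chain rule then gives
$$I(B\to A)\le N\sum_xC(\eta_x)-\sum_kI\big(V_k;A(t_k-1)\mid B(t_k-1),V_{<k}\big).$$
By Lemma 5b and independence across vertices, the $k$th term of the last sum is at least
$$I(V_k;A(t_k-1),\mathbf Y)-\delta=\sum_xI(V_{x,k};F_x(t_k-1),\mathbf Y_x)-\delta.$$

For a standard Gaussian $V$ and any observation $\mathcal G$, the Gaussian maximum entropy bound gives $I(V;\mathcal G)\ge\frac12\mathbb E(\mathbb E[V\mid\mathcal G])^2$. Moreover,
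$$\mathbb E[V_{x,k}\mid F_x(t_k-1),\mathbf Y_x]=\frac{\sqrt{d_x\eta}}{1-\eta}\big(\mu_{x,k}-\sqrt\eta\,Y_{x,k}\big).$$
The last bracket has second moment $\mathbb E\mu_{x,k}^2-\eta$. Summing over $x$ and $k$ proves the lemma. ∎

We next bound what a test source can gain. The bound is stated for a general joint law because we shall apply it to two different ones.

**Lemma 7.** Suppose that $\mathbf O_l=\rho\mathbf\Lambda+\sqrt{1-\rho^2}\,\mathbf G$, where $\mathbf\Lambda$ and $\mathbf G$ are standard Gaussian vectors and $0<\rho<1$. Let $A$ be a finite filtration such that $\mathbf G$ is independent of $(\mathbf\Lambda,A)$. Generate $\mathbf K_l$ from $\mathbf O_l$ with fresh shares. Then
$$\frac1N\sum_tI(F_l(t);A(t-1)\mid F_l(t-1))\le\sigma_l+\frac{\rho^2}{2(1-\rho^2)}\cdot\frac1N\sum_k\mathbb E\big(\mathbb E[\Lambda_k\mid A(t_k-1),\mathbf O_l]\big)^2.$$

*Proof.* Let $B'(t)=(K_{l,k}:t_k\le t)$. By (3), $I(B'\to A)\le I(F_l\to A)+N\sigma_l$. Both $B'$ and $F_l$ end with $\mathbf K_l$. Applying (2) to each, we find that the left side of the lemma is at most
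$$\sigma_l+\frac1N\sum_kI(K_{l,k};A(t_k-1)\mid K_{l,<k})\le\sigma_l+\frac1N\sum_kI(O_{l,k};\mathcal G_k),$$
where $\mathcal G_k=(A(t_k-1),O_{l,<k})$.

Put $s=\rho^2/(1-\rho^2)$. By the Markov chain $O_{l,k}-\Lambda_k-\mathcal G_k$,
$$I(O_{l,k};\mathcal G_k)=\tfrac12\log(1+s)-I(O_{l,k};\Lambda_k\mid\mathcal G_k).$$
The mutual information across a Gaussian channel is half the integral of the minimum mean square error over the signal-to-noise ratio (SNR) [17]. This error decreases with the SNR, so the subtracted term is at least $\frac s2\operatorname{mmse}(\Lambda_k\mid\mathcal G_k,O_{l,k})$. Hence
$$I(O_{l,k};\mathcal G_k)\le\tfrac s2\,\mathbb E\big(\mathbb E[\Lambda_k\mid\mathcal G_k,O_{l,k}]\big)^2.$$
Conditioning on all of $\mathbf O_l$ can only increase the right side. ∎

The order of the times $t_k$ will enter through the following statement about matrices.

**Lemma 8.** Let $0<\gamma\le1$. For $i=1,2$, let $a_i$ be a real square matrix, and let $\Psi_i\succeq a_ia_i^{\mathsf T}$ be a symmetric matrix that agrees with $a_i$ on and above the diagonal. Suppose that
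$$\|a_1+a_2-I\|\le\gamma,\qquad\tau(\Psi_i-a_ia_i^{\mathsf T})\le\gamma^2\quad(i=1,2).$$
Then $\|a_1-\Pi\|=O(\gamma)$ for some orthogonal projection $\Pi$, with an absolute constant.

*Proof.* See Appendix C.

**Lemma 9.** If a scheme has sum rate at most $R_0+\frac12\eta|\mathcal E|+(c_0+2)\eta^2$, then the hypergraph has an $O(\sqrt\kappa)$-cover.

*Proof. Step 1: every edge has a test source with nearly full saving.* By (1) and (F2), the steps of $K_l$ with helper $S$ or $Z$ save at most $(\log q)/b$ in total. By (1), all its other steps together save at most $C(\varepsilon)$. Hence
$$\ell_l:=C(\varepsilon)+\frac{\log q}{b}-g_l\ge0.$$
The steps whose helper is another test source save at most $C(4\nu^2\varepsilon^2)=O(\varepsilon^2)$. Vertex sources outside $e(l)$ save nothing.

The sum rate equals $R_0+\sum_l\ell_l+R_Z+\sum_x[C(\eta_x)-g_x]$. Lemma 6 therefore gives $\sum_l\ell_l\le1$ and
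$$\sum_{e\in\mathcal E}\sum_{x\in e}\|\boldsymbol\mu_x\|^2\le|\mathcal E|+O(\kappa^2).\tag{6}$$
Since $L\ge1/\delta$, the average of $\ell_l+\sigma_l$ is at most $3\delta$. So for each edge $e$ we can fix an $l$ with $e(l)=e$ and $\ell_l+\sigma_l\le3|\mathcal E|\delta$. Let $g_e$ be the total saving of the steps of this $K_l$ whose helpers are vertex sources in $e$. Then
$$g_e\ge\varepsilon/2-O(\varepsilon^2),\qquad\sigma_l=O(\varepsilon^2).\tag{7}$$

*Step 2: the two estimates have almost the same norm.* For each $x\in e$, apply Lemma 7 with $\Lambda=X_x$, $\rho^2=\varepsilon$ and $A=F_x$. The pairs $(X_x,O_l)$ and $(X_x,O'_x)$ have the same law. Summing over $x$ and using (7), we get $\sum_{x\in e}\|\mathbf m_x\|^2\ge1-O(\varepsilon)$.

This holds for every edge, and $\|\mathbf m_x\|\le\|\boldsymbol\mu_x\|$ by degradation. With (6), it follows that for every edge
$$\sum_{x\in e}\|\mathbf m_x\|^2=1+O(\kappa^2),\qquad\sum_{x\in e}\|\boldsymbol\mu_x\|^2=1+O(\kappa^2).\tag{8}$$

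*Step 3: a second joint law.* Fix an edge $e$ of size $h$. Each step has only one helper, so $g_e$ depends only on the laws of the pairs $(X_x,K_l)$. These laws are unchanged if we take a standard Gaussian $\Lambda$ and set
$$X_x=\sqrt\kappa\,\Lambda+\text{noise}\quad(x\in e),\qquad O_l=\rho\Lambda+\text{noise},\qquad\rho^2=\varepsilon/\kappa=\kappa^5.$$
Here the noises are independent Gaussians that make all variances equal to one. We now work under this law. Let
$$\mathcal H_k=\big((F_x(t_k-1),\mathbf O'_x)_{x\in e},\mathbf O_l\big),\qquad z_{x,k}=\mathbb E[X_{x,k}\mid\mathcal H_k],\qquad\tilde\Lambda_k=\mathbb E[\Lambda_k\mid\mathcal H_k].$$
Lemma 7 with $A=(F_x)_{x\in e}$, together with (7), gives $\|\tilde{\mathbf\Lambda}\|^2\ge\kappa(1-O(\kappa^5))$.

The conditional mean of $\Lambda$ given all of the $X_x$, $O'_x$ and $O_l$ is $\alpha\sum_xX_x+\alpha'O_l$, where
$$0<\alpha\le\frac{\sqrt\kappa}{1+(h-1)\kappa},\qquad0<\alpha'\le2\rho.$$
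Thus $\tilde{\mathbf\Lambda}=\alpha\sum_x\mathbf z_x+\alpha'\mathbf O_l$, and the triangle inequality yields
$$\Big\|\sum_{x\in e}\mathbf z_x\Big\|^2\ge1+2(h-1)\kappa-O(\kappa^2).\tag{9}$$

On the other hand, the other members of the edge say very little about $X_x$. The variables $(X_y,O'_y)_{y\ne x}$ and $O_l$ observe $\Lambda$ at total SNR at most $\nu\kappa$. They therefore explain at most $\nu\kappa^2$ of the variance of $X_x$. Together with $O'_x$, they form a Gaussian channel from $X_x$ with SNR at most $2\nu\kappa^2=\eta$. This is a degraded version of $X_x\to Y_x$, so $\|\mathbf z_x\|\le\|\boldsymbol\mu_x\|$. By (8),
$$\|\mathbf z_x-\mathbf m_x\|^2=\|\mathbf z_x\|^2-\|\mathbf m_x\|^2=O(\kappa^2).$$

For $x\ne y$, the variable $m_{y,k}$ is a function of $\mathcal H_k$. Therefore
$$\langle\mathbf z_x,\mathbf m_y\rangle=\langle\mathbf X_x,\mathbf m_y\rangle=\kappa\langle\mathbf X_y,\mathbf m_y\rangle=\kappa\|\mathbf m_y\|^2.$$
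Expanding $\langle\mathbf z_x-\mathbf m_x,\mathbf z_y-\mathbf m_y\rangle=O(\kappa^2)$, we obtain
$$\langle\mathbf z_x,\mathbf z_y\rangle=\kappa\|\mathbf m_x\|^2+\kappa\|\mathbf m_y\|^2-\langle\mathbf m_x,\mathbf m_y\rangle+O(\kappa^2).$$
Insert this in (9) and use (8). The terms $1+2(h-1)\kappa$ cancel. With the sum taken over ordered pairs in $e$, what remains is
$$\sum_{x\ne y}\langle\mathbf m_x,\mathbf m_y\rangle\le O(\kappa^2).\tag{10}$$

*Step 4: the projections.* Define
$$a_x=\mathbb E\,\mathbf m_x\mathbf X_x^{\mathsf T},\qquad\Psi_x=\mathbb E\,\mathbf m_x\mathbf m_x^{\mathsf T}.$$
These matrices depend only on the law of $(X_x,O'_x)$ and on the scheme. They are therefore the same for all edges containing $x$. Both have normalized trace $\|\mathbf m_x\|^2$. The matrix $\Psi_x-a_xa_x^{\mathsf T}$ is the covariance of $\mathbf m_x-a_x\mathbf X_x$, so it is positive semidefinite.

The function $\mathbb E[m_{x,k}\mid\mathbf X_x]$ has mean zero and second moment at most one. Its Hermite component of degree one is $(a_x\mathbf X_x)_k$. Correlation $\kappa$ multiplies inner products of components of degree $j$ by $\kappa^j$ (Mehler's formula). Hence
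$$|\langle\mathbf m_x,\mathbf m_y\rangle-\kappa\,\tau(a_xa_y^{\mathsf T})|\le\kappa^2\qquad(x\ne y).$$
Expanding the square and using (8) and (10), we get for every edge
$$\Big\|\sum_{x\in e}a_x-I\Big\|^2+\sum_{x\in e}\tau(\Psi_x-a_xa_x^{\mathsf T})=1-\sum_{x\in e}\|\mathbf m_x\|^2+\sum_{x\ne y}\tau(a_xa_y^{\mathsf T})\le O(\kappa).\tag{11}$$

If $k\le j$, then $m_{x,k}$ is a function of $(F_x(t_j-1),\mathbf O'_x)$, so $\mathbb E\,m_{x,k}X_{x,j}=\mathbb E\,m_{x,k}m_{x,j}$. Thus $a_x$ and $\Psi_x$ agree on and above the diagonal. Every vertex lies in an edge of size two. By (11) and Lemma 8, each $a_x$ is within $O(\sqrt\kappa)$ of a projection $\Pi_x$. By (11) again, these projections form an $O(\sqrt\kappa)$-cover. ∎

### E. The minimum sum rate

**Theorem 1.** From a Turing machine one can compute a rational distribution $p$ on finite alphabets, with one free source, and rationals $\beta_0$ and $\Delta>0$ with the following property. If the machine halts, then $R^\circ(p)\le\beta_0$. Otherwise $R^\circ(p)\ge\beta_0+\Delta$.

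*Proof.* Take the hypergraph and $\omega$ from Lemma 3. Choose $\kappa$ so small that Lemma 9 produces an $\omega$-cover. This choice does not depend on $v$. For fixed $\kappa$, the number $L$ grows as $\log^3v$, so we can choose $v$ to make the term $O(L\theta)$ in Lemma 4 at most $\eta^2$.

Put $\beta_1=R_0+\frac12\eta|\mathcal E|+(c_0+1)\eta^2$. If the machine halts, then $R^\circ\le\beta_1$ by Lemma 4. Otherwise $R^\circ\ge\beta_1+\eta^2$ by Lemma 9.

It remains to make the data rational. The Gaussian vector $(X,Y,Q,O)$ is nondegenerate, so every quantization cell has positive probability and the support of the source distribution is known. Its probabilities and $\beta_1$ can be computed to any accuracy. For any rational $\lambda<1$, we can therefore compute a rational distribution with the same support and with probability ratios in $[\lambda,1/\lambda]$.

By Lemma 1a, this changes $R^\circ$ by a factor in $[\lambda,1/\lambda]$. Since $R^\circ$ is at most the sum of the logarithms of the alphabet sizes, we can keep the change below $\eta^2/4$. A gap of $\eta^2/2$ remains, and we choose $\beta_0$ and $\beta_0+\Delta$ inside it. ∎

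**Theorem 2.** From a Turing machine one can compute $n$ finite-alphabet sources with a rational joint distribution, and a rational $\beta$, with the following property. If the machine halts, then $R^*\le\beta$. Otherwise $R^*\ge\beta+n^{0.99}$.

*Proof.* Let $p$ from Theorem 1 have $n_0$ ordinary sources. Take $p_J$ from Lemma 1b, so that $n=Jn_0+1$. Let $H_0\ge H(S)$ be an integer, and put $\beta=H_0+J\beta_0$. The two cases give $R^*\le\beta$ and $R^*\ge\beta+J\Delta-H_0$. Choose $J$ so that $J\Delta-H_0\ge n^{0.99}$. ∎

**Corollary 1.** Consider all rational distributions on finitely many finite-alphabet sources.

a) No algorithm computes $R^*$ within $n^{0.99}/3$, or outputs a scheme whose sum rate is within this distance of $R^*$.

b) No computable function of the distribution bounds the block length needed to come within one nat of $R^*$.

c) No algorithm expresses $R^*$ as the minimum of a rational linear combination of entropies over auxiliary test channels with specified finite alphabets.

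*Proof.* The sum rate of a given scheme is computable, so either algorithm in a) would decide the halting problem. For b), there are finitely many schemes of bounded block length, once we identify pieces up to relabelling and delete steps that reveal nothing new. Searching through them would contradict a). A formula as in c) could be evaluated to any accuracy by a grid search, which again contradicts a). ∎

## IV. Noisy case

Power is a nonlinear function of rate, but it is almost linear for a source that is idle most of the time. This lets us transfer the gap.

**Theorem 3.** Let all channel gains equal one. From a Turing machine one can compute $n$ finite-alphabet sources with a rational joint distribution, and a rational $\beta$, with the following property. If the machine halts, then $P^*\le\beta$. Otherwise $P^*\ge\beta+n^{0.99}$. The statement also holds under any peak power constraint $P_{\max}\ge1$.

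*Proof.* Take $p$, $\beta_0$ and $\Delta$ from Theorem 1. Let $\mathcal X_1,\dots,\mathcal X_{n_0}$ be the alphabets of the ordinary sources. With probability $\lambda$, draw a sample from $p_J$. Otherwise let every source, including $S$, emit a new idle symbol.

Choose a rational $\lambda>0$ so small that every source has entropy at most $1/2$ and
$$\lambda\sum_{i\le n_0}\log^2|\mathcal X_i|\le\Delta/4.$$
This choice does not depend on $J$. Every rate of every scheme is then at most $1/2$, so the peak constraint is inactive.

Suppose that the machine does not halt. Since $e^R-1\ge R$, Lemma 1 gives
$$P^*\ge\lambda R^*(p_J)\ge\lambda J(\beta_0+\Delta).$$

Suppose that it halts. Take a scheme for $p$ with block length $N$ and $\sum_iR_i\le\beta_0+\Delta/4$. On a much longer block, send $S$ first, with power less than one. Every other source sends its idle pattern with helper $S$, at rate zero. Each copy then runs the given scheme on consecutive groups of $N$ active samples. Fewer than $N$ samples are left over, and they are sent without a helper.

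As the long block grows, the rates tend to $\lambda R_i$. We have $e^R-1\le R+R^2$ on $[0,1]$ and $R_i\le\log|\mathcal X_i|$. Hence
$$P^*\le1+\lambda J(\beta_0+\Delta/2)=:\beta.$$
Choose $J$ so that $\lambda J\Delta/2-1\ge n^{0.99}$. ∎

Parts a) and b) of Corollary 1 follow for $P^*$ by the same arguments.

## V. Conclusion

Pairwise distributed source coding was introduced in [3] and extended in [1], in forms whose optimal allocations can be found in polynomial time. We have shown that, once sensors may split blocks of data, the minimum sum rate and the minimum sum power of general finite sources cannot even be approximated. Any class of pairwise schemes whose optimum is computable, such as arborescences or matching forests, must therefore miss the true optimum by more than $n^{0.99}/3$ on some inputs.

Our instances use many sources and large alphabets. We do not know whether the optimum is computable for a fixed number of sources, or for scalar Gaussian sources such as the three in Section I. The corresponding question for decoders that combine three or more sources is also left open.

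## Appendix

### A. Proof of Lemma 3

We use MIP\*=RE [6] in the following form. From a Turing machine one can compute a two-player game with finitely many questions and answers. If the machine halts, the game is won with probability one by projective measurements on a finite-dimensional maximally entangled state. Otherwise no finite-dimensional entangled strategy wins with probability above $1/2$. (The perfect strategy of [6] is synchronous, which permits a maximally entangled state [19].)

On a maximally entangled state, a strategy assigns to each question $i$ positive semidefinite matrices $M_{i,a}$ with $\sum_aM_{i,a}=I$. The answers $a,a'$ to questions $i,i'$ have probability $\tau(M_{i,a}M_{i',a'})$. We regard the question sets of the two players as disjoint.

Take the pairs $(i,a)$ as vertices, with one edge $\{(i,a)\}_a$ for each question $i$. Call two vertices $x,y$ *forbidden* if their questions are asked together with positive probability and their answers lose. For each forbidden pair, add a new vertex $w$ and the edge $\{x,y,w\}$. Finally, for each vertex $x$ created so far, add a new vertex $\bar x$ and the edge $\{x,\bar x\}$.

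In a perfect projective strategy, forbidden pairs satisfy $\tau(\Pi_x\Pi_y)=0$, and hence $\Pi_x\Pi_y=0$. Put $\Pi_w=I-\Pi_x-\Pi_y$ and $\Pi_{\bar x}=I-\Pi_x$. Identifying $\mathbb C^N$ with $\mathbb R^{2N}$ gives a real $0$-cover.

Conversely, take an $\omega$-cover with $\omega\le1$. For an edge $e$, let $\Sigma=\sum_{x\in e}\Pi_x$. Then
$$\sum_{x\ne y}\tau(\Pi_x\Pi_y)=\tau(\Sigma^2-\Sigma)\le\omega^2+\omega.$$
The terms are nonnegative and each occurs twice. So $\tau(\Pi_x\Pi_y)\le\omega$ for every forbidden pair.

For the edge of a question, put $\Theta=\max(\Sigma,I)^{-1/2}$ by functional calculus, and $M_x=\Theta\Pi_x\Theta$. Add $I-\min(\Sigma,I)$ to one of the $M_x$, so that they sum to $I$. Both $\Theta-I$ and this added matrix have norm at most $\omega$, so $\|M_x-\Pi_x\|\le3\omega$.

Each forbidden pair now has probability at most $7\omega$. If each player has at most $n_a$ answers, the strategy loses with probability at most $7n_a^2\omega$. For $\omega=1/(15n_a^2)$ this is below $1/2$, so the machine halts. ∎

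### B. Proof of Lemma 5

We work under $p^0$. Let $\Gamma_{l,k}$ be the index and value of the share of $K_{l,k}$ chosen as a key or decoy, or an erasure if there is none. Define
$$h_k(t)=\frac1L\sum_lH(K_{l,k}\mid F_l(t),\Gamma_{l,\ne k}),\qquad t_k=\min\{t:h_k(t)\le\delta\}.$$
Since $h_k(0)\ge\log q>\delta$ and $h_k(T)=0$, we have $1\le t_k\le T$. Relabel the samples so that the $t_k$ are nondecreasing.

a) The variables $\mathcal J_k=(F_l(t_k),K_{l,<k})$ are functions of $\mathbf K_l$, and $\mathcal J_{k+1}$ determines $(\mathcal J_k,K_{l,k})$. By the chain rule,
$$\sum_kI(K_{l,k};\mathbf\Gamma_l\mid\mathcal J_k)\le I(\mathbf K_l;\mathbf\Gamma_l)=\frac{2N\log q}{b}\le N\delta.$$
Also $H(K_{l,k}\mid\mathcal J_k,\mathbf\Gamma_l)\le H(K_{l,k}\mid F_l(t_k),\Gamma_{l,\ne k})$. Adding these bounds and averaging over $l$ proves a).

b) Fix $k$ and put $t=t_k-1$. Let $\mathcal G$ consist of:

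- $\mathbf Y$ and $V_{\ne k}$;
- all positions and coefficients;
- all $F_l(t)$ and $\Gamma_{l,\ne k}$;
- the decoy values at sample $k$.

Then $V_k$ is independent of $\mathcal G$ and the keys, and $(B(t),V_{<k})$ is a function of $(\mathcal G,D_k)$. Write $W=\sum_jc_jW_j$ for the mask at sample $k$. The information to be bounded is at most
$$I(V_k;D_k\mid\mathcal G)\le\log q-H(W\mid\mathcal G).$$

Given $\mathcal G$, the keys $W_j$ are independent. If $W_j$ is a share of $K_{l,k}$, its conditional law is the law of that share given $(F_l(t),\Gamma_{l,\ne k})$. Let $f_j$ be the characteristic function of this law, and let $\pi_j$ be its collision probability. These are independent across groups and independent of the $c_j$.

For $\xi\ne0$ in $\mathbb F_q$, Parseval's identity gives
$$\mathbb E_{c_j}|f_j(c_j\xi)|^2=\frac{q\pi_j-1}{q-1}\le\pi_j.$$
Relative entropy is at most the $\chi^2$ divergence, so
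$$\log q-H(W\mid\mathcal G)\le\mathbb E\sum_{\xi\ne0}\prod_j|f_j(c_j\xi)|^2\le q\prod_j\mathbb E\pi_j.\tag{12}$$

Consider a law on $\mathbb F_q$ with collision probability $\pi$ and largest atom $1-u$. Then $u\le1-\pi$. By Gibbs' inequality, the binary entropy of $u$ is at most $u\log(4/\delta)+\delta/4$. The entropy of the law is therefore at most
$$(1-\pi)\log(4q/\delta)+\delta/4.$$

Each key is a uniformly chosen share in its group. So the average of $H(W_j\mid\mathcal G)$ over $j$ is at least $h_k(t)/2>\delta/2$. It follows that
$$\sum_j(1-\mathbb E\pi_j)\ge\frac{r\delta}{4\log(4q/\delta)}\ge\log(4q/\delta).$$
The right side of (12) is thus at most $\delta/4$. ∎

### C. Proof of Lemma 8

Write $M\approx M'$ if $\|M-M'\|=O(\gamma)$. Put
$$s=a_1+a_2=I+E,\qquad w=a_1-a_2,\qquad\Psi=\Psi_1+\Psi_2,\qquad M_i=\Psi_i-a_ia_i^{\mathsf T}.$$
The symmetric matrix $\Psi-I$ agrees with $E$ on and above the diagonal, so $\Psi\approx I$. Also
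$$ss^{\mathsf T}+ww^{\mathsf T}=2(\Psi-M_1-M_2).\tag{13}$$

Suppose that $0\preceq M\preceq4\Psi+2I$ and $\tau(M)\le\gamma^2$. Then
$$\|M\|^2\le\tau\big(M(4\Psi+2I)\big)\le6\gamma^2+4\|M\|\,\|\Psi-I\|,$$
and so $M\approx0$. This applies to $M_1$ and $M_2$. It also applies to $EE^{\mathsf T}$, because $EE^{\mathsf T}\preceq2ss^{\mathsf T}+2I\preceq4\Psi+2I$ by (13). Consequently $ss^{\mathsf T}\approx I$, and (13) gives $ww^{\mathsf T}\approx I$.

For any square matrix $a$, the matrices $aa^{\mathsf T}$ and $a^{\mathsf T}a$ have the same spectrum. Hence
$$\|Ew^{\mathsf T}\|^2=\tau(E^{\mathsf T}E\,w^{\mathsf T}w)\le\gamma^2+\|E^{\mathsf T}E\|\,\|w^{\mathsf T}w-I\|=O(\gamma^2).$$
With $w_0=(w+w^{\mathsf T})/2$, we obtain
$$\Psi_1-\Psi_2\approx a_1a_1^{\mathsf T}-a_2a_2^{\mathsf T}=\tfrac12(sw^{\mathsf T}+ws^{\mathsf T})\approx w_0.$$

The matrix $w$ agrees with $\Psi_1-\Psi_2$ on and above the diagonal. So the upper triangle of the antisymmetric matrix $w-w_0$ has norm $O(\gamma)$, and $w\approx w_0$.

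Since $ww^{\mathsf T}\approx I$, the singular values of $w$ are within $O(\gamma)$ of one in root mean square. The ordered singular values are 1-Lipschitz in the Frobenius norm (Mirsky's inequality), so the same holds for $w_0$. Thus $w_0\approx\operatorname{sign}(w_0)$, where $\operatorname{sign}(0)=1$. Finally,
$$a_1=\tfrac12(s+w)\approx\tfrac12\big(I+\operatorname{sign}(w_0)\big),$$
which is an orthogonal projection. ∎
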